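\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\CE}{\mathcal{L}_{CE}}
\newcommand{\NC}{\mathcal{NC}}
\newcommand{\tO}{\widetilde O}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\one}{\mathbf{1}}

\title{Minority Collapse in Deep Linear Networks:\\ From Thresholds to NP-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training on imbalanced data can make the classifiers of small classes identical. For deep linear networks with unconstrained features and the mean squared error (MSE) loss, Dang et al.\ (2023) showed that this happens below an explicit class size. Thresholds are also known for the cross-entropy (CE) loss with one layer. We prove that these results cannot be extended to the CE loss with two or more layers. Fix any depth $M\ge2$, and let the class sizes be given in binary. We show that it is NP-hard and coNP-hard, and in fact $\Delta_2^{P}$-hard, to tell whether two classes of equal size have identical classifiers and features in every global minimizer or oppositely directed ones in every global minimizer. With no complexity assumption, a pair among $K$ classes can switch between these two states $2^{K^{\Omega(1)}}$ times as a third class grows. Both results hold for arbitrary widths. They follow from a description of the global minimizers on an explicit family of datasets: the minimizers have rank one, and the minority classes divide between its two directions by solving a number partitioning problem on their own sizes.
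\end{abstract}

\section{Introduction}

Classifiers trained to convergence on balanced data tend to show Neural Collapse \citep{Papyan20}. Features concentrate at their class-means ($\NC1$), the class-means form a simplex equiangular tight frame, or ETF ($\NC2$), and the classifiers align with them ($\NC3$). Imbalance changes this geometry. Its most severe effect is \emph{Minority Collapse} \citep{Fang21}, in which the classifiers of different small classes coincide.

\citet{Dang23} solved the imbalanced problem for bias-free deep linear networks with the MSE loss, under the unconstrained features model (UFM). At every depth, and for large enough widths, the optimal classifiers are orthogonal, and a class is sent to zero when its size is below an explicit threshold. One comparison of rational numbers therefore predicts the fate of a class. Their work treats the MSE loss with balanced and imbalanced data, and the CE loss with balanced data. We ask whether the remaining case, the CE loss with imbalanced data, has a comparable answer. It does not.

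\medskip\noindent\textbf{Contributions:} All results concern UFM + CE + imbalanced data + deep linear networks, for every fixed depth $M\ge2$ and arbitrary widths.

\textbf{1. Geometry of the global minimizers.} On an explicit family of datasets, every global minimizer splits the minority classes into two oppositely directed groups of equal cardinality, whose total sample counts are as close as possible (Theorem~\ref{thm:geometry}).

\textbf{2. No efficient criterion.} Predicting Minority Collapse from the class sizes and the weight decay is NP-hard and coNP-hard. For the class-reweighted CE loss, hardness already holds with at most $K^2$ training samples (Theorem~\ref{thm:hard}).

\textbf{3. No threshold.} Unconditionally, a fixed pair of classes can collapse and separate $2^{K^{\Omega(1)}}$ times as one other class grows (Theorem~\ref{thm:switch}).

\medskip\noindent\textbf{Related works:} The UFM is due to \citet{Mixon22} and \citet{Fang21}. With one layer of width at least $K$, the CE problem is equivalent to a convex program. \citet{Thram22} found its max-margin geometry for step imbalance, \citet{Hong24} found the Minority Collapse threshold for two class sizes, and \citet{Dang24} solved the version with nonnegative features. \citet{Liu24} added a last-layer bias to the deep MSE result. Table~\ref{tab} compares these settings with ours.

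The closest work is that of \citet{Garrod24}. Following \citet{Sukenik24}, they showed that the low-rank bias of depth can make both the ETF and its imbalanced analogue suboptimal for deep linear networks with the CE loss. In particular, the balanced CE statement of \citet[Theorem A.1]{Dang23} does not hold in general, and we do not use it. \citet{Garrod26} relate the low-rank solutions to softmax codes. These works leave open whether some other explicit rule describes the imbalanced minimizers, which is what we rule out. The antipodal pair formed by our two majority classes is the building block of the construction of \citet{Garrod24}.

Concave penalties are a known source of NP-hardness \citep{Ge11,Chen14}, as is network training \citep{Blum92}. Those reductions encode the hard instance in a design matrix or in the inputs. The UFM has no inputs, so our instance must be carried by the class sizes alone. The view of number partitioning as a system of mutually repelling spins comes from statistical physics \citep{Mertens98}.

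\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
 & Loss & Model & Result for imbalanced data\\
\midrule
\citet{Dang23} & MSE & any depth, no bias & explicit solution and threshold\\
\citet{Liu24} & MSE & any depth, last-layer bias & solution through one SVD\\
\citet{Hong24} & CE & one layer & threshold for two class sizes\\
\citet{Dang24} & CE & one layer, features $\ge0$ & explicit solution and threshold\\
This work & CE & any depth $M\ge2$, no bias & NP-hard, no threshold\\
\bottomrule
\end{tabular}
\caption{Global minimizers of the UFM under class imbalance.}
\label{tab}
\end{table}

\medskip\noindent\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\|\X\|_p^p=\sum_i\sigma_i(\X)^p$. The $e_k$ are the standard basis vectors and $\one$ is the all-ones vector. The symbol $\propto$ means equality up to a positive factor. Logarithms are natural.

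\section{Problem Setup}

\subsection{Formulation under Unconstrained Features Model}

There are $K$ classes of sizes $n_k$, and $N=\sum_kn_k$. The features $\mathbf h_{k,i}\in\mathbb R^{d_1}$ are free variables and form the columns of $\Hm$. They pass through layers $\W_l\in\mathbb R^{d_{l+1}\times d_l}$, where $d_{M+1}=K$ and $d_1,\dots,d_M$ are any positive integers. With $\CE(z,k)=\log\sum_je^{z_j}-z_k$, the training problem is
\begin{equation}\label{eq:train}
\min_{\W_M,\dots,\W_1,\Hm}\ \frac1N\sum_{k}\sum_{i=1}^{n_k}\CE(\W_M\cdots\W_1\mathbf h_{k,i},k)
+\frac{\lambda_W}2\sum_{l=1}^M\|\W_l\|_F^2+\frac{\lambda_H}2\|\Hm\|_F^2 ,
\end{equation}
where $\lambda_W,\lambda_H>0$. The objective is coercive, so minimizers exist. Given the weights, $\mathbf h_{k,i}$ minimizes a strictly convex function that depends only on $k$. Hence every minimizer satisfies $\NC1$, that is, $\mathbf h_{k,i}=\mathbf h_k$. Let $\overline\Hm$ be the matrix of class-means and $\Z=\W_M\cdots\W_1\overline\Hm\in\mathbb R^{K\times K}$ the matrix of logits.

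For comparison, take the MSE loss in \eqref{eq:train}, with $M\ge2$ and widths at least $K$. By \citet{Dang23}, class $k$ has zero classifier and features if
\begin{equation}\label{eq:mse}
(M-1)^{M-1}n_k^M<M^{2M}N^{M+1}\lambda_W^M\lambda_H ,
\end{equation}
and has its own orthogonal direction if the reverse strict inequality holds.

\begin{definition}
Classes $i$ and $j$ \emph{collapse} if rows $i$ and $j$ of $\W_M$ are equal and $\mathbf h_i=\mathbf h_j$. They are \emph{opposite} if these two rows have cosine $-1$ and $\mathbf h_i,\mathbf h_j$ have cosine $-1$.
\end{definition}

\subsection{A Family of Imbalanced Datasets}

Put $p=2/(M+1)$. Let $C$ be a sufficiently large integer, depending only on $M$.

\begin{definition}\label{def:data}
Let $m\ge4$ be even and $x\in\mathbb Z^m$. Take integers
\[
K\ge m^{C},\qquad L\ge K^4(1+\|x\|_\infty)^3,\qquad R\ \text{ with }\ \Big|R-\frac{K^2}{2(4\log K)^p}\Big|\le1 .
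\]
The instance $\mathcal I(x)$ of \eqref{eq:train} has $\lambda_W=1/(2K)$, $\lambda_H=\lambda_W/(RL^3)$, and
\begin{itemize}
\item two \emph{majority} classes $A$ and $B$, each of size $RL^3$;
\item \emph{minority} classes $k=1,\dots,m$, of sizes $n_k=L^3+L^2x_k$;
\item $K-m-2$ \emph{tail} classes, each of size one.
\end{itemize}
\end{definition}

We write $\mathcal S=\{s\in\{\pm1\}^m:\sum_ks_k=0\}$. For $s\in\mathcal S$ we have $\sum_{k\le m}s_kn_k=L^2\,s\cdot x$.

\section{Neural Collapse in Deep Linear Networks under the UFM Setting with CE Loss and Imbalanced Data}

\begin{theorem}\label{thm:geometry}
Let $M\ge2$ and let the widths be arbitrary. For every global minimizer of $\mathcal I(x)$ there are $w,h\in\mathbb R^K$ and $s\in\mathcal S$ such that:
\begin{itemize}
\item[(a)] $\Z=wh^\top$, $\ \W_M\W_M^\top\propto ww^\top$ and $\ \overline\Hm^\top\overline\Hm\propto hh^\top$.
\item[(b)] For $k\le m$, $\operatorname{sign}w_k=\operatorname{sign}h_k=s_k$. Class $k$ is predicted as $A$ if $s_k=1$ and as $B$ if $s_k=-1$. The winning logit exceeds $2$, and it exceeds every other logit by more than $2$.
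\item[(c)] $s$ minimizes $|s\cdot x|$ over $\mathcal S$.
\item[(d)] Minority classes $i,j$ are opposite if $s_i\ne s_j$. They collapse if $s_i=s_j$ and $n_i=n_j$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:geometry} and has three steps.

First, depth turns weight decay into a penalty $\|\cdot\|_p^p$ with $p<1$. The majority classes then share a single direction, and the other classes are too small to pay for a second one. This is the only place where $M\ge2$ is used.

Second, we minimize out the classifiers and the majority features. Up to a small error, what remains is a function of the minority features $y_k=h_k$ of the form
\[
\sum_{k\le m}U(y_k)+\varepsilon\Big(\sum_{k\le m}y_k\Big)^2,\qquad U(y)\approx2(\cosh y-1)-2y^2,\qquad\varepsilon\approx 2/K .
\]
The function $U$ has two wells, so each minority class chooses a sign. The last term, which comes from the softmax normalization, forces the signs to balance.

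Third, we restore the differences between the class sizes. Their effect can be exponentially smaller than the error in the second step. However, that error respects the symmetries of the problem exactly. It follows that, to second order in $x/L$, the true objective depends on $s$ only through one term $\gamma(s\cdot x)^2/L^2$. The approximation is needed only to show that $\gamma>0$.

Two small choices of $x$, for which $N$ can be polynomial in $K$, already separate CE from MSE:
\begin{itemize}
\item \textbf{Identical classes are treated differently.} For $x=0$, the $m$ identical minority classes collapse to two opposite points, with $m/2$ classes at each.
\item \textbf{Collapse is not monotone in class size.} For $x=(1,1,2,0,0,0)$, optimality forces $s_1=s_2=-s_3$. Classes $1$ and $2$ collapse, while two of the smaller classes $4,5,6$ are opposite.
\end{itemize}

\section{Minority Collapse in Deep Linear Networks with CE Loss}

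\subsection{Hardness of Predicting Minority Collapse}

Recall that $\Delta_2^P=\mathrm P^{\mathrm{NP}}$ contains both NP and coNP.

\begin{theorem}\label{thm:hard}
Fix $M\ge2$ and any choice of widths. Consider instances with $n_1=n_2$ for which one of the following is promised:
\begin{itemize}
\item[(i)] classes $1$ and $2$ collapse in every global minimizer;
\item[(ii)] in every global minimizer they are opposite and receive different predicted labels.
\end{itemize}
Deciding which one holds is $\Delta_2^P$-hard under polynomial-time many-one reductions, in each of these settings:
\begin{itemize}
\item[(a)] problem \eqref{eq:train}, given the class sizes in binary and rational $\lambda_W,\lambda_H$;
\item[(b)] problem \eqref{eq:train} with the loss of each class multiplied by a given positive rational weight, and with $N\le K^2$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:hard}. Unless $\mathrm P=\mathrm{NP}$, no criterion that can be evaluated in polynomial time can replace \eqref{eq:mse}. Unless $\mathrm{NP}=\mathrm{coNP}$, neither outcome has short certificates.

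\begin{remark}
The two outcomes are far apart. On our instances, $|\Z_{A1}-\Z_{A2}|$ is zero in case (i) and exceeds $4$ in case (ii), by \eqref{eq:signs} below. It is therefore NP-hard even to compute the logits of a global minimizer within additive error $1$.
\end{remark}

\begin{remark}
The source of hardness is depth. The theorem allows arbitrarily wide layers, and for $M=1$ and $d_1\ge K$ problem \eqref{eq:train} reduces to a convex program in $\Z$.
\end{remark}

\subsection{Minority Collapse with Different Imbalance Levels}

\begin{theorem}\label{thm:switch}
Fix $M\ge2$. For every $q\ge1$ there are $2^q$ instances of \eqref{eq:train}, indexed by $j=0,\dots,2^q-1$, with $K=(2q+6)^{C}$ and $n_1=n_2$, that have the following property. They differ only in $n_3$, which increases with $j$. In every global minimizer, classes $1$ and $2$ collapse if $j$ is even and are opposite if $j$ is odd.
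\end{theorem}

The proof is in Appendix~\ref{app:switch}. Under the MSE loss, the same change of $n_3$ reverses \eqref{eq:mse} for these two classes at most once.

\section{Concluding Remarks}

The thresholds known for deep MSE networks and for one-layer CE networks have no common extension. With the CE loss and two linear layers, whether two classes collapse can depend on the arithmetic of the other class sizes.

These are worst-case statements about exact global minimizers of the bias-free model with many classes. The hardness is of the weak, number partitioning kind: it uses class sizes or weights with polynomially many bits, and the competing solutions have very close objective values. It does not exclude efficient approximation of the optimal value, and it does not say which solution gradient descent finds. Whether the unweighted problem stays hard when $N$ is polynomial in $K$ is open.

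\begin{thebibliography}{99}\small
\bibitem[Blum and Rivest(1992)]{Blum92} A.~Blum and R.~Rivest. Training a 3-node neural network is NP-complete. \emph{Neural Networks}, 5, 1992.
\bibitem[Chen et~al.(2014)]{Chen14} X.~Chen, D.~Ge, Z.~Wang, and Y.~Ye. Complexity of unconstrained $L_2$-$L_p$ minimization. \emph{Mathematical Programming}, 143, 2014.
\bibitem[Cormen et~al.(2009)]{CLRS} T.~Cormen, C.~Leiserson, R.~Rivest, and C.~Stein. \emph{Introduction to Algorithms}, 3rd edition. MIT Press, 2009.
\bibitem[Dang et~al.(2023)]{Dang23} H.~Dang, T.~Tran, S.~Osher, H.~Tran-The, N.~Ho, and T.~Nguyen. Neural collapse in deep linear networks: From balanced to imbalanced data. \emph{ICML}, 2023. arXiv:2301.00437.
\bibitem[Dang et~al.(2024)]{Dang24} H.~Dang, T.~Tran, T.~Nguyen, and N.~Ho. Neural collapse for cross-entropy class-imbalanced learning with unconstrained ReLU features model. \emph{ICML}, 2024.
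\bibitem[Fang et~al.(2021)]{Fang21} C.~Fang, H.~He, Q.~Long, and W.~Su. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. \emph{PNAS}, 118(43), 2021.
\bibitem[Garrod and Keating(2024)]{Garrod24} C.~Garrod and J.~Keating. The persistence of neural collapse despite low-rank bias. arXiv:2410.23169, 2024.
\bibitem[Garrod et~al.(2026)]{Garrod26} C.~Garrod, J.~Keating, and C.~Thrampoulidis. The implicit bias of depth: From neural collapse to softmax codes. arXiv:2605.23087, 2026.
\bibitem[Ge et~al.(2011)]{Ge11} D.~Ge, X.~Jiang, and Y.~Ye. A note on the complexity of $L_p$ minimization. \emph{Mathematical Programming}, 129, 2011.
\bibitem[Hong and Ling(2024)]{Hong24} W.~Hong and S.~Ling. Neural collapse for unconstrained feature model under cross-entropy loss with imbalanced data. \emph{JMLR}, 25, 2024. arXiv:2309.09725.
\bibitem[Krentel(1988)]{Krentel88} M.~Krentel. The complexity of optimization problems. \emph{Journal of Computer and System Sciences}, 36, 1988.
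\bibitem[Liu(2024)]{Liu24} H.~Liu. The exploration of neural collapse under imbalanced data. arXiv:2411.17278, 2024.
\bibitem[Mertens(1998)]{Mertens98} S.~Mertens. Phase transition in the number partitioning problem. \emph{Physical Review Letters}, 81, 1998.
\bibitem[Mixon et~al.(2022)]{Mixon22} D.~Mixon, H.~Parshall, and J.~Pi. Neural collapse with unconstrained features. \emph{Sampling Theory, Signal Processing, and Data Analysis}, 20, 2022.
\bibitem[Papyan et~al.(2020)]{Papyan20} V.~Papyan, X.~Y.~Han, and D.~Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. \emph{PNAS}, 117(40), 2020.
\bibitem[Shang et~al.(2020)]{Shang20} F.~Shang et al. A unified scalable equivalent formulation for Schatten quasi-norms. \emph{Mathematics}, 8(8), 2020.
\bibitem[S\'uken\'ik et~al.(2024)]{Sukenik24} P.~S\'uken\'ik, M.~Mondelli, and C.~Lampert. Neural collapse versus low-rank bias: Is deep neural collapse really optimal? arXiv:2405.14468, 2024.
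\bibitem[Thrampoulidis et~al.(2022)]{Thram22} C.~Thrampoulidis, G.~Kini, V.~Vakilian, and T.~Behnia. Imbalance trouble: Revisiting neural-collapse geometry. \emph{NeurIPS}, 2022.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:geometry}}\label{app:geometry}

\textbf{Conventions.} The depth $M$ is fixed. We write $X=\tO(X')$ if $|X|\le(m\log K)^{C'}X'$ for a constant $C'$ depending only on $M$. The constant $C$ of Definition~\ref{def:data} is chosen last. Since $K\ge m^C\ge4^C$, this makes each of the finitely many quantities $\tO(K^{-\eta})$ with $\eta>0$ fixed, and each $o(1)$, as small as we need. Derivatives are measured in the Euclidean operator norm. ``All derivatives'' means those of order at most ten, or at most eight for functions defined by minimization.

\subsection{Reduction to the Logits}

Put $\pi=1/R$, $\pi_k=n_k/n_A$ and $\mu=\lambda_WN/n_A$. Thus $\pi_A=\pi_B=1$, a minority class has $\pi_k=\pi(1+x_k/L)$, and a tail class has $\pi_k=\pi/L^3$. Moreover,
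\begin{equation}\label{eq:scales}
\mu=\frac{1+o(1)}K,\qquad \pi=(2+o(1))\frac{(4\log K)^p}{K^2},\qquad\sum_{k\ne A,B}\pi_k=\tO(K^{-2}).
\end{equation}
For $\Z\in\mathbb R^{K\times K}$ with columns $z_k$, define
\[
F(\Z)=\sum_k\pi_k\CE(z_k,k)+\frac\mu p\big\|\Z\operatorname{diag}(\sqrt{\pi_k})\big\|_p^p .
\]

\begin{lemma}\label{lem:reduce}
Suppose that every minimizer of $F$ has rank one. Then the logits of every global minimizer of $\mathcal I(x)$ minimize $F$, and part (a) of Theorem~\ref{thm:geometry} holds.
\end{lemma}

\begin{proof}
Put $\W_0=\Hm/\sqrt{n_A}$ and $\X=\W_M\cdots\W_0$. The penalty in \eqref{eq:train} is $\frac{\lambda_W}2\sum_{l=0}^M\|\W_l\|_F^2$. We use the identity of \citet{Shang20}: if the inner dimensions are at least $\operatorname{rank}\X$, the minimum of $\frac12\sum_{l=0}^M\|\W_l\|_F^2$ over factorizations of $\X$ is $\frac1p\|\X\|_p^p$. Under $\NC1$, the matrices $\X$ and $\Z\operatorname{diag}(\sqrt{\pi_k})$ have the same nonzero singular values. So $N/n_A$ times the objective is at least $F(\Z)$, and equality can be attained for any rank-one $\Z$ at any widths. This gives the first claim.

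As in \citet{Dang23}, comparing the stationarity equations of consecutive layers gives $\W_{l+1}^\top\W_{l+1}=\W_l\W_l^\top$. Hence $\X\X^\top=(\W_M\W_M^\top)^{M+1}$ and $\X^\top\X=(\W_0^\top\W_0)^{M+1}$, which gives (a).
\end{proof}

\subsection{Every Minimizer Has Rank One}

If $z_A=-z_B=t(e_A-e_B)$ and all other columns vanish, the majority losses and the penalty add up to
\[
\varphi(t)=2\ell(t)+\frac\mu p(2t)^p,\qquad \ell(t)=\log\big(1+(K-2)e^{-t}+e^{-2t}\big).
\]

\begin{lemma}\label{lem:scalar}
The function $\varphi$ has a unique minimizer $u=(2+o(1))\log K$ on $[0,\infty)$. It satisfies
\[
\theta:=\mu(2u)^{p-1}=-\ell'(u)=(K-2)e^{-u}+\tO(K^{-2}).
\]
If $\varphi(t)\le\varphi(u)+\tO(K^{-2})$, then $t=u+\tO(K^{-1/2})$.
\end{lemma}

\begin{proof}
We have $\varphi(3\log K)=O(K^{-1}\log^pK)$, whereas $\varphi(t)\ge K^{-1/2}$ for $t\le\frac32\log K$. So we may assume $t\ge\frac32\log K$. There, both $-\ell'(t)$ and $\ell''(t)$ equal $(1+o(1))Ke^{-t}$. Write
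\[
\varphi'(t)=2\mu(2t)^{p-1}(1-r(t)),\qquad r(t)=\frac{-\ell'(t)}{\mu(2t)^{p-1}}=(1+o(1))K^2e^{-t}(2t)^{1-p}.
\]
Then $(\log r)'=-1+o(1)$, so $r=1$ at exactly one point $u=(2+o(1))\log K$. Integrating gives $\varphi(t)-\varphi(u)\ge\frac\theta4\min\{(t-u)^2,1\}$. Finally, $\theta=O(1/K)$ and $1/\theta=\tO(K)$.
\end{proof}

Let $\G=[z_A,z_B]$ denote the two majority columns.

\begin{lemma}\label{lem:rank}
Every minimizer $\Z$ of $F$ has rank one, has columns that sum to zero, and satisfies $\|\G-u(e_A-e_B)(1,-1)\|_F=\tO(K^{-1/4})$.
\end{lemma}

\begin{proof}
Centering the columns preserves the loss and increases no singular value. It decreases one of them unless the columns are already centered. So the columns sum to zero. Comparison with the matrix that defines $\varphi(u)$ gives, by \eqref{eq:scales},
\begin{equation}\label{eq:upper}
F(\Z)\le\varphi(u)+\tO(K^{-2}).
\end{equation}

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\X=\Z\operatorname{diag}(\sqrt{\pi_k})$, and let $2t=\|\G\|_*$. Then $\Z_{AA}+\Z_{BB}\le2t\le\sigma_1+\sigma_2$, and \eqref{eq:upper} gives $\sigma_1,t=O(\log K)$. Since $\sigma_1^p-(\sigma_1+\sigma_2)^p$ is nondecreasing in $\sigma_1$,
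\[
\|\X\|_p^p\ge(2t)^p+(2-2^p)\sigma_2^p .
\]
For a centered column, Jensen's inequality gives $\CE(z_k,k)\ge\bar\ell(\Z_{kk})$, where
\[
\bar\ell(t)=\log\big(1+(K-1)e^{-Kt/(K-1)}\big)
\]
is convex and decreasing. In particular $2\bar\ell(t)\le F(\Z)=\tO(1/K)$, so $\ell(t)\le e^{t/(K-1)}\bar\ell(t)\le\bar\ell(t)+\tO(K^{-2})$. Inserting these bounds into \eqref{eq:upper} yields
\begin{equation}\label{eq:slack}
\big[\varphi(t)-\varphi(u)\big]+\big[\bar\ell(\Z_{AA})+\bar\ell(\Z_{BB})-2\bar\ell(t)\big]+\frac\mu p(2-2^p)\sigma_2^p=\tO(K^{-2}).
\end{equation}
All three terms are nonnegative. The first gives $t=u+\tO(K^{-1/2})$. In the second, the first-order part $\bar\ell'(t)(\Z_{AA}+\Z_{BB}-2t)$ is nonnegative, and $\bar\ell''\ge\theta/4$ on $[u-1,u+1]$. Hence $\Z_{AA},\Z_{BB}=u+\tO(K^{-1/2})$. The third gives $\sigma_2^p=\tO(1/K)$.

Suppose that $\sigma_2>0$. Rescaling the second term of an SVD of $\X$ is a smooth variation. Stationarity shows that $\mu\sigma_2^{p-1}$ is at most the Frobenius norm of the gradient of the loss with respect to $\X$. Column $k$ of this gradient is $\sqrt{\pi_k}\,(\operatorname{softmax}(z_k)-e_k)$. For $k=A,B$ its norm is at most $\sqrt2\,\CE(z_k,k)=\tO(1/K)$. The other columns have total squared norm at most $2\sum_{k\ne A,B}\pi_k=\tO(K^{-2})$. Thus $\sigma_2^{p-1}=\tO(1)$. As $p\le2/3$, this contradicts $\sigma_2^p=\tO(1/K)$. So $\Z$ has rank one.

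It follows that $\|\G\|_F^2=4t^2$ and $\Z_{AB}\Z_{BA}=\Z_{AA}\Z_{BB}$. Therefore
\[
(\Z_{AB}-\Z_{BA})^2+\sum_{j\ne A,B}(\Z_{jA}^2+\Z_{jB}^2)=4t^2-(\Z_{AA}+\Z_{BB})^2=\tO(K^{-1/2}).
\]
So $\Z_{AB}$ and $\Z_{BA}$ are both within $\tO(K^{-1/4})$ of $u$, or both within that distance of $-u$. The first case gives $\CE(z_A,A)\ge1/2$, contradicting \eqref{eq:upper}.
\end{proof}

\subsection{Eliminating the Classifiers and the Majority Features}

Write $\Z=wh^\top$ with $\sum_jw_j=0$ and $w_A-w_B=2$. List $A$ and $B$ first, and use the coordinates
\[
w=\Big(1+\alpha,\ -1+\alpha,\ v-\frac{2\alpha}{K-2}\one\Big),\qquad h_A=u+a+\beta,\qquad h_B=-(u+a-\beta),
\]
where $v\in\mathbb R^{K-2}$ is orthogonal to $\one$. Put $\zeta=(a,\alpha,\beta)$, $\xi=(\zeta,v)$ and $y=(h_1,\dots,h_m)$. By Lemma~\ref{lem:rank}, every minimizer of $F$ has $\xi$ in the interior of $\mathcal B=\{|\xi|\le K^{-1/5}\}$. The part of $F$ that involves only the majority columns is
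\[
\Gamma(\xi)=\CE(h_Aw,A)+\CE(h_Bw,B)+\frac\mu p|w|^p(h_A^2+h_B^2)^{p/2}.
\]
Exchanging $A$ with $B$ and negating $w$ and $h$ is a symmetry of the problem. It acts by
\begin{equation}\label{eq:flip}
(a,\alpha,\beta,v,y)\mapsto(a,-\alpha,-\beta,-v,-y).
\end{equation}

\begin{lemma}\label{lem:major}
On $\mathcal B$, all derivatives of $\Gamma$ are $\tO(1/K)$ and its Hessian is at least $1/\tO(K)$. There are $\kappa=(1+o(1))\theta u$ and a quadratic form $Q(\zeta)\ge|\zeta|^2/\tO(K)$ such that
\begin{equation}\label{eq:Gamma}
\Gamma(\xi)=\Gamma(0)+Q(\zeta)+\frac\kappa2|v|^2+\tO\big(K^{-1}(|\zeta||\xi|^2+|\xi|^4)\big).
\end{equation}
\end{lemma}

\begin{proof}
Each majority loss has the form $\log(1+T)$, where $T=\tO(1/K)$ is a sum of exponentials. Their exponents are quadratic polynomials in $\xi$ with derivatives $O(u)$. So all derivatives of $T$ are $\tO(T)$. All derivatives of the penalty are $\tO(\mu)$. This proves the first claim.

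The function $\Gamma$ is invariant under \eqref{eq:flip} and under permutations of $v$. Together with $\varphi'(u)=0$, this gives $\nabla\Gamma(0)=0$. It also shows that the Hessian at $0$ has no terms mixing $\zeta$ and $v$, that it is a scalar $\kappa$ on $v$, and that there is no cubic term in $v$ alone. This proves \eqref{eq:Gamma}.

It remains to compute the quadratic terms. For $v=0$, the two losses sum to
\[
\theta e^{u-(1+\alpha)(u+a+\beta)}+\theta e^{u-(1-\alpha)(u+a-\beta)},
\]
up to a function whose second derivatives are $\tO(K^{-2})$. The quadratic part of this expression is $\theta[a^2+(\beta+\alpha u)^2-2\alpha\beta]$. The second derivatives of the losses in $v$ at $0$ are $O(u^2e^{-u})=\tO(K^{-2})$. Since $\mu(2u)^p=2u\theta$, the penalty has quadratic part
\[
\theta\Big[u\alpha^2+\frac{\beta^2}u-\frac{1-p}ua^2+\frac u2|v|^2\Big]+\tO(K^{-2}\alpha^2).
\]
Hence $\kappa=\theta u+\tO(K^{-2})$, and
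\[
Q(\zeta)=\theta\Big[\Big(1-\frac{1-p}u\Big)a^2+(\beta+\alpha u)^2+\frac{(\beta-\alpha u)^2}u\Big]+\tO(K^{-2}|\zeta|^2)\ \ge\ \frac\theta u|\zeta|^2 .
\]
Across $\mathcal B$ the Hessian changes by $\tO(K^{-6/5})$, so the lower bound persists.
\end{proof}

Let $\omega(t)=e^t-1-t\ge0$. Because $\sum_jw_j=0$,
\begin{equation}\label{eq:ce}
\CE(h_kw,k)=\log K-w_kh_k+\log\Big(1+\frac1K\sum_j\omega(w_jh_k)\Big).
\end{equation}

\begin{lemma}\label{lem:apriori}
There is $Y\ge6$ with $e^Y=\tO(1)$ such that every minimizer of $F$ has $|\xi|=\tO(1/K)$ and $|h_k|\le Y$ for all $k\ne A,B$.
\end{lemma}

\begin{proof}
Let $k\ne A,B$. Setting $h_k=0$ does not increase the penalty, so $\CE(h_kw,k)\le\log K$. This loss is at least $\max_j(w_j-w_k)h_k\ge|h_k|/2$, so $|h_k|\le2\log K$. By \eqref{eq:scales}, the gradient of $F-\Gamma$ in $\xi$ is then $\tO(K^{-2})$. Stationarity and Lemma~\ref{lem:major} give $|\xi|=\tO(1/K)$. Now the last term of \eqref{eq:ce} is at most $w_kh_k=\tO(1/K)$. Keeping only $j=A$ or $j=B$ in the sum gives $\omega(|h_k|/2)=\tO(1)$.
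\end{proof}

Delete the tail \emph{columns} from $F$, keeping all $K$ rows. Give minority class $k$ the weight $\pi_k=\pi(1+\tau_k)$, where $\tau$ is now a variable and $\mu$ stays fixed. Call the result $F^\circ$, and define
\[
\Psi(\xi,y,\tau)=\frac K\pi\Big[F^\circ-\Gamma(0)-\log K\sum_{k\le m}\pi_k\Big],\qquad E(y,\tau)=\min_{\xi\in\mathcal B}\Psi(\xi,y,\tau)
\]
on the domain $\mathcal D=\{\|y\|_\infty\le Y+1,\ \|\tau\|_\infty\le1/2\}$. By \eqref{eq:flip}, $E$ is \emph{exactly} invariant under $y\mapsto-y$. It is also exactly invariant under simultaneous permutations of $y$ and $\tau$.

Put $c=K\pi/(2\kappa)$ and $\varepsilon=c/(K-2)$. Since $2\kappa=(1+o(1))\mu(2u)^p$, equation \eqref{eq:scales} gives $c=2+o(1)$. We compare $E$ with
\begin{align*}
E_0(y,\tau)&=\sum_{k\le m}U(y_k,\tau_k)+\varepsilon\Big(\sum_{k\le m}(1+\tau_k)y_k\Big)^2,\\
U(y,\tau)&=(1+\tau)\Big[K\log\Big(1+\frac{2(\cosh y-1)}K\Big)+\frac{K\theta}{2u}y^2\Big]-c(1+\tau)^2y^2 .
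\end{align*}

\begin{lemma}\label{lem:energy}
On $\mathcal D$, the function $E$ is smooth, all its derivatives are $\tO(1)$, and $E-E_0=\tO(K^{-2})$. Where $\|y\|_\infty\le Y$ and $\|\tau\|_\infty\le1/4$, the first and second derivatives of $E-E_0$ are $\tO(K^{-3/2})$. If $|\xi|=\tO(1/K)$ and $\Psi(\xi,y,\tau)\le E(y,\tau)+\tO(K^{-2})$, then
\begin{equation}\label{eq:w}
Kw_k=2c(1+\tau_k)y_k+\tO(1/K)\qquad(k\le m).
\end{equation}
\end{lemma}

\begin{proof}
Put $g_k=\pi_ky_k$. By \eqref{eq:ce},
\[
\frac\pi K\Psi=\Gamma(\xi)-\Gamma(0)-\sum_{k\le m}g_kw_k+J(\xi,y,\tau),
\]
where
\[
J=\sum_{k\le m}\pi_k\log\Big(1+\frac1K\sum_j\omega(w_jy_k)\Big)
+\frac\mu p|w|^p\Big[\Big(h_A^2+h_B^2+\sum_{k\le m}\pi_ky_k^2\Big)^{p/2}-(h_A^2+h_B^2)^{p/2}\Big].
\]

\emph{Smoothness.} Each $\omega(w_jy_k)$ is $w_j^2$ times a function of $(w_j,y_k)$ that is $\tO(1)$ together with all its derivatives. As $|w|\le2$, the sum over $j$ and all its derivatives are also $\tO(1)$. Hence $J$ and all its derivatives are $\tO(K^{-3})$ on $\mathcal B\times\mathcal D$. Also $|g|=\tO(K^{-2})$. By Lemma~\ref{lem:major}, $\Psi$ is strongly convex in $\xi$, with an interior minimizer of norm $\tO(1/K)$. In the variable $\chi=K\xi$, on any region $|\chi|=\tO(1)$,
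\begin{equation}\label{eq:regular}
\text{all derivatives of $\Psi$ in $(\chi,y,\tau)$ are }\tO(1),\qquad\nabla_\chi^2\Psi\succeq1/\tO(1).
\end{equation}
The implicit function theorem gives the smoothness of $E$ and the bounds on its derivatives.

\emph{Values.} Extend $g$ by zeros to $\mathbb R^{K-2}$, and let $g^\circ$ be its projection onto $\one^\perp$. Let $|\xi|=\tO(1/K)$. Then $\sum_kg_kw_k=g^\circ\cdot v+\tO(K^{-3}|\zeta|)$. The function $J$ is invariant under permutations of $v$, so its gradient in $v$ vanishes at $\xi=0$. With \eqref{eq:Gamma}, this gives
\begin{equation}\label{eq:square}
\frac\pi K\Psi=J(0,y,\tau)-\frac{|g^\circ|^2}{2\kappa}+\frac\kappa2\Big|v-\frac{g^\circ}\kappa\Big|^2+Q(\zeta)+\tO\big(K^{-3}|\zeta|+K^{-5}\big).
\end{equation}
We have $Q(\zeta)-\tO(K^{-3}|\zeta|)\ge-\tO(K^{-5})$, and we may test $\zeta=0$, $v=g^\circ/\kappa$. So the minimum of \eqref{eq:square} equals its first two terms up to $\tO(K^{-5})$. These terms are given by
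\begin{align*}
|g^\circ|^2&=\sum_kg_k^2-\frac{(\sum_kg_k)^2}{K-2},\\
J(0,y,\tau)&=\sum_k\pi_k\Big[\log\Big(1+\frac{2(\cosh y_k-1)}K\Big)+\frac{\theta y_k^2}{2u}\Big]+\tO(K^{-5}).
\end{align*}
Multiplying by $K/\pi=O(K^3)$ gives $E-E_0=\tO(K^{-2})$. Under the hypothesis of \eqref{eq:w}, equation \eqref{eq:square} gives $v=g^\circ/\kappa+\tO(K^{-2})$, and \eqref{eq:w} follows.

\emph{Derivatives.} For a smooth function $f$ on $[-r,r]$, Taylor's theorem and the equivalence of norms on polynomials of degree seven give
\[
r|f'(0)|+r^2|f''(0)|=O\big(\sup|f|+r^8\sup|f^{(8)}|\big).
\]
All derivatives of $E_0$ are $\tO(1)$ as well. Apply the inequality to $E-E_0$ along any line, with $r=K^{-1/4}$. The right side is $\tO(K^{-2})$, which proves the claim.
\end{proof}

\subsection{Comparing the Sign Patterns}

We have $K\theta/u=o(1)$ and $c=2+o(1)$. So on $[-6,6]$ the even function $U(\cdot,0)$ converges, with its derivatives, to $2(\cosh y-1)-2y^2$. The only local minima of this limit are the nonzero roots $\pm2.177\ldots$ of $\sinh y=2y$, and they are nondegenerate. For $6\le|y|\le Y$ we have $U(y,0)\ge\cosh y-1-3y^2\ge y^2$. Hence there are $y_*\in(2.1,2.3)$ and an absolute constant $c_0>0$ with
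\begin{equation}\label{eq:well}
U(y,0)-U(y_*,0)\ge c_0(|y|-y_*)^2\qquad(|y|\le Y).
\end{equation}

From now on $|\tau|\le K^{-2}$. For $s\in\mathcal S$, let
\[
\mathcal O_s=\{y:\ 2\le s_ky_k\le2.5\text{ for all }k\},\qquad V_s(\tau)=\min_{y\in\mathcal O_s}E(y,\tau).
\]
Since $2\cosh2-4>3$, Lemma~\ref{lem:energy} gives $\nabla_y^2E\succeq2$ on $\mathcal O_s$.

\begin{lemma}\label{lem:values}
There are numbers $c_1,c_2,c_3,c_4$ and $\gamma\ge1/K$, none depending on $s\in\mathcal S$, such that
\[
V_s(\tau)=c_1+c_2\,\one\cdot\tau+c_3|\tau|^2+c_4(\one\cdot\tau)^2+\gamma\,(s\cdot\tau)^2+\tO(|\tau|^3).
\]
\end{lemma}

\begin{proof}
We have $\nabla_yE_0(y_*s,0)=0$. By Lemma~\ref{lem:energy} and strong convexity, the minimizer defining $V_s(\tau)$ is within $\tO(K^{-3/2})$ of $y_*s$. So it is interior, and $V_s$ is smooth with derivatives $\tO(1)$ up to order three.

The exact symmetries of $E$ give $V_{-s}=V_s$ and $V_{\sigma s}(\sigma\tau)=V_s(\tau)$ for every permutation $\sigma$. Hence $V_s(0)$ and $\partial_iV_s(0)$ depend on neither $s$ nor $i$. Likewise, $\partial_i\partial_jV_s(0)$ depends only on whether $i=j$ and on the product $s_is_j$. This proves the form of the expansion.

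To find $\gamma$, note that the Hessian of $V_s$ at $0$ is a Schur complement of the Hessian of $E$ at the minimizer. Up to $\tO(K^{-3/2})$, it therefore equals the same Schur complement for $E_0$ at $(y_*s,0)$. Write $y=y_*s+\eta$. As $\sum_ks_k=0$, the quadratic part of $E_0$ is
\[
\frac{U_{yy}}2|\eta|^2+U_{y\tau}\sum_ks_k\eta_k\tau_k+\frac{U_{\tau\tau}}2|\tau|^2+\varepsilon\big(\one\cdot\eta+y_*\,s\cdot\tau\big)^2,
\]
where the derivatives of $U$ are taken at $(y_*,0)$. Here $U_{yy}\ge3$, and $U_y=0$ gives $U_{y\tau}=-2cy_*<0$. Substitute $\eta_k=\eta_k'-s_k\tau_kU_{y\tau}/U_{yy}$ and minimize over $\eta'$. The result is a multiple of $|\tau|^2$ plus $\gamma_0(s\cdot\tau)^2$, with
\[
\gamma_0=\frac{\varepsilon\,(y_*-U_{y\tau}/U_{yy})^2}{1+2\varepsilon m/U_{yy}}\ \ge\ \frac2K .
\]
Evaluate both quadratic forms at $s/\sqrt m$ and at a unit vector orthogonal to $\one$ and $s$, which exists since $m\ge4$. Subtracting gives $\gamma=\gamma_0+\tO(K^{-3/2})\ge1/K$.
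\end{proof}

\subsection{Full Proof of Theorem \ref{thm:geometry}}

Part (a) follows from Lemmas~\ref{lem:reduce} and \ref{lem:rank}. Let $\Z$ minimize $F$, with coordinates $(\xi,y)$, and put $\tau=x/L$, so that $|\tau|\le K^{-2}$. Deleting the tail columns does not increase $F$. Conversely, any point of $F^\circ$ extends by zero tail columns at a cost of at most $K\pi L^{-3}\log K$. With $\delta=K^2L^{-3}\log K$, it follows that
\begin{equation}\label{eq:near}
E(y,\tau)\le\Psi(\xi,y,\tau)\le\min_{s'\in\mathcal S}V_{s'}(\tau)+\delta ,
\end{equation}
and likewise $\Psi(\xi,y,\tau)\le E(y,\tau)+\delta$.

\emph{Part (b).} By Lemma~\ref{lem:apriori}, $\|y\|_\infty\le Y$. Lemma~\ref{lem:energy} and \eqref{eq:near} give $E_0(y,0)\le mU(y_*,0)+\tO(K^{-2})$. By \eqref{eq:well}, there is $s\in\{\pm1\}^m$ with $|y-y_*s|=\tO(1/K)$, and also $(\sum_ky_k)^2=\tO(1/K)$. Hence $s\in\mathcal S$ and $y\in\mathcal O_s$. Using \eqref{eq:w} and $|\xi|=\tO(1/K)$, we have for $k\le m$ and $j\ne A,B$, up to errors $\tO(1/K)$,
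\begin{equation}\label{eq:signs}
h_k=y_*s_k,\qquad Kw_k=2cy_*s_k,\qquad\Z_{Ak}=-\Z_{Bk}=y_*s_k,\qquad\Z_{jk}=0 .
\end{equation}
Since $y_*>2.1$, this proves (b).

\emph{Part (c).} As $y\in\mathcal O_s$, \eqref{eq:near} gives $V_s(\tau)\le V_{s'}(\tau)+\delta$ for every $s'\in\mathcal S$. By Lemma~\ref{lem:values} and the choice of $L$,
\[
(s\cdot x)^2-(s'\cdot x)^2\le KL^2\Big(\delta+\tO\big(\|x\|_\infty^3L^{-3}\big)\Big)=\tO(1/K)<1 .
\]
The left side is an integer, so it is at most zero.

\emph{Part (d).} If $s_i\ne s_j$, the classes are opposite by (a) and (b). Suppose that $s_i=s_j$ and $n_i=n_j$. Exchanging $i$ and $j$ in both $w$ and $h$ gives another minimizer $\Z'$ of $F$, with the same $s$ and the same tail features. Work in the coordinates $(\chi,y)$, and let $P$ minimize $\Psi(\cdot,\cdot,\tau)$ over $\xi\in\mathcal B$, $y\in\mathcal O_s$. By \eqref{eq:near}, \eqref{eq:regular} and $\nabla_y^2E\succeq2$, both $\Z$ and $\Z'$ lie within $\tO(\sqrt\delta)$ of $P$.

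The Hessian of $\Psi$ at $P$ has norm $\tO(1)$. Its $\chi$-block is at least $1/\tO(1)$, and the Schur complement of that block is $\nabla_y^2E\succeq2$. So the whole Hessian is at least $1/\tO(1)$. By \eqref{eq:regular}, this remains true along the segment from $\Z$ to $\Z'$. With the tail features held fixed, $(K/\pi)F-\Psi$ has second derivatives $\tO(K^2L^{-3})$. Hence $F$ is strictly convex along the segment. Both endpoints minimize $F$, so they coincide. Thus $w_i=w_j$ and $h_i=h_j$, and the classes collapse by (a). \qed

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

\subsection{Class Sizes Given in Binary}

\citet{Krentel88} proved that the following problem is $\Delta_2^P$-complete: given a Boolean formula $\phi(z_1,\dots,z_q)$, decide whether it has a lexicographically largest satisfying assignment in which $z_q=1$. Replacing $\phi$ by $\phi\vee(\neg z_1\wedge\dots\wedge\neg z_q)$ preserves the answer, so we assume that $\phi$ is satisfiable.

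The standard reductions from satisfiability to 3-SAT and then to Subset Sum \citep[Chapter 34]{CLRS} produce positive integers $b_1,\dots,b_r$ and $T$ with the following property. The first $q$ coordinates of the solutions $z\in\{0,1\}^r$ of $b\cdot z=T$ are exactly the satisfying assignments of $\phi$.

Put $D=2^{q+2}$ and $T'=4DT+D+2^q$. Define $r+2$ items by
\[
x_1=x_2=D,\qquad x_{i+2}=4Db_i+D\,[i=q]+2^{q-i}[i\le q]\quad(1\le i\le r),
\]
where $[\cdot]$ is an indicator. Consider a subset that contains $j\in\{0,1,2\}$ of the first two items and has indicator $z$ on the others. Its sum minus $T'$ is
\[
D\Big(4(b\cdot z-T)+z_q+j-1\Big)-\Big(2^q-\sum_{i\le q}2^{q-i}z_i\Big).
\]
The second bracket lies in $[1,2^q]$. The first vanishes exactly when $b\cdot z=T$ and $j=1-z_q$, and otherwise the whole expression has absolute value at least $3\cdot2^q$. So every subset whose sum is closest to $T'$ encodes the lexicographically largest satisfying assignment and has $j=1-z_q$. It contains neither of the first two items if $z_q=1$, and exactly one if $z_q=0$.

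Append the item $x_{r+3}=2T'-\sum_{i\le r+2}x_i$ and then $r+3$ zeros, so that $m=2r+6$. Thanks to the zeros, every choice of signs on the first $r+3$ items extends to some $s\in\mathcal S$. Negating $s$ if needed, assume $s_{r+3}=-1$. Then
\[
s\cdot x=2\Big(\sum_{i\le r+2,\ s_i=1}x_i-T'\Big).
\]
Hence every minimizer of $|s\cdot x|$ has $s_1=s_2$ if $z_q=1$, and $s_1\ne s_2$ if $z_q=0$.

Output $\mathcal I(x)$ with $K=m^C$ and $L=K^4(1+\|x\|_\infty)^3$. This takes polynomial time. Since $n_1=n_2$, Theorem~\ref{thm:geometry} gives case (i) if $z_q=1$ and case (ii) if $z_q=0$. This proves (a).

\subsection{Reweighted Loss with Few Samples}

Keep $x,K,L,R$ and $\lambda_W$, and put $\lambda_H=\lambda_W/R$. Give $A$ and $B$ size $R$ and every other class size one, so that $N=2R+K-2\le K^2$. Give the majority, minority and tail classes the loss weights $1$, $1+x_k/L$ and $L^{-3}$, respectively.

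The resulting function $F$ has the same loss coefficients $\pi_k$ as before, and $\mu=\lambda_WN/R=(1+o(1))/K$. The only change is in the penalty, where each column $k\ne A,B$ is scaled by $\sqrt\pi$ instead of $\sqrt{\pi_k}$. All symmetries are preserved. These column scales enter Appendix~\ref{app:geometry} in three places.
\begin{enumerate}
\item In Lemma~\ref{lem:rank}, column $k\ne A,B$ of the gradient now has squared norm at most $2\pi_k^2/\pi\le4\pi_k$. The total is still $\tO(K^{-2})$.
\item Lemma~\ref{lem:apriori} and part (d) need the tail columns to contribute $\tO(K\pi L^{-3})$ to the derivatives of $F$. For their losses nothing changes. For the penalty, let $t=\pi\sum_{\text{tail}}h_k^2$ at a minimizer. Zeroing these features lowers the penalty by at least $t/\tO(K)$, because $\sigma_1=O(\log K)$. It raises the loss by at most $K\pi L^{-3}\log K$. So $t=\tO(K^2\pi L^{-3})$, and the contribution to the derivatives is $\tO(t/K)=\tO(K\pi L^{-3})$.
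\item In the penalty part of $J$, the factor $\pi_k$ becomes $\pi$. So the term $K\theta y^2/(2u)$ of $U$ loses its factor $1+\tau$. This leaves $U(\cdot,0)$ unchanged and changes $U_{y\tau}$ by $o(1)$, so $U_{y\tau}$ stays negative.
\end{enumerate}
Thus Theorem~\ref{thm:geometry} holds for this instance, with $x_i=x_j$ in place of $n_i=n_j$ in part (d). The reduction above then proves (b). \qed

\section{Proof of Theorem \ref{thm:switch}}\label{app:switch}

Let $m=2q+6$, and for $0\le j<2^q$ take
\[
x=(2,\ 2,\ 4j,\ 4,\ 8,\ \dots,\ 2^{q+1},\ 0,\dots,0),
\]
with $q+3$ trailing zeros. Use $K=m^C$, $L=K^4(1+2^{q+2})^3$ and the same $R$ for all $j$. The instances $\mathcal I(x)$ then differ only in $n_3=L^3+4jL^2$.

Any signs on the first $q+3$ entries extend to an element of $\mathcal S$, and we may assume $s_3=1$. The signed sums of $1,2,\dots,2^{q-1}$ are exactly the odd integers $t$ with $|t|<2^q$. Therefore
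\[
\frac{s\cdot x}4=j+t+\frac{s_1+s_2}2 .
\]
If $j$ is odd, this vanishes for $t=-j$ and $s_1\ne s_2$. If $j$ is even, it vanishes for $t=-j-1$ and $s_1=s_2=1$. So the minimum of $|s\cdot x|$ is always zero. By parity, a minimizing $s$ has $s_1=s_2$ exactly when $j$ is even. Theorem~\ref{thm:geometry} completes the proof. \qed

\end{document}
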